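# A Nearly Tight Lower Bound on Lagrangean Evaluations in Zero-One Optimization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines, up to logarithmic factors, how many Lagrangean minimizations are needed to solve the dual of a zero-one problem when the minimization is available only as a subroutine. The primal problem is

$$v(b)=\min\{cx : Ax=b,\ x\in X\},\tag{1.1}$$

where $X\subseteq\{0,1\}^n$ is nonempty, $A$ has $m$ rows, and $c,A,b$ are integer. Its Lagrangean function and dual problem are

$$L(u)=-ub+\min_{x\in X}(c+uA)x,\qquad w(b)=\max_{u\in R^m}L(u).\tag{1.2}$$

Fisher and Shapiro [5] discussed four methods for such duals: generalized programming, primal-dual ascent, simplicial approximation and subgradient relaxation. They also showed how to use the dual within branch and bound. For linear data, all four methods learn about $X$ only by optimizing linear functions over it. We ask how many such optimizations the best possible method requires.

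A *call* submits any $p\in R^n$ and receives the lexicographically first maximizer of $px$ over $X$. An algorithm knows $c,A,b$ and has no other access to $X$. It may be randomized, and only its calls are counted. We prove two results in this model.

1. Let $m\le n$, let the entries of $A$ be at most a fixed power of $n$ in absolute value, and let $|c_j|\le 2^n$. Computing $w(b)$ requires $\Omega(mn/\log^{12}n)$ calls in the worst case, while $O(mn\log n)$ calls suffice. The hard problems have no duality gap, so the lower bound also applies to $v(b)$ and to branch and bound.
2. Deciding whether a given point lies in the convex hull $[X]$ requires $\Omega(n^2/\log^{12}n)$ calls in the worst case, while $O(n^2\log n)$ suffice.

The second result concerns the equivalence of separation and optimization (Grötschel, Lovász and Schrijver [6]). Jiang's theorem [9] shows that a linear function can be optimized over a zero-one polytope with $O(n\log n)$ separation calls. Thus one direction of the equivalence costs $n^{1+o(1)}$ calls and the other costs $n^{2+o(1)}$.

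The upper bounds come from known methods, and the lower bounds are the contribution. We know of no earlier nearly quadratic lower bound for zero-one polytopes in this model. Nemirovski and Yudin [13] proved that general convex minimization needs order $m\log(1/\varepsilon)$ subgradients, but their hard functions do not come from zero-one sets. Klein and Young [10] bound the iterations of Dantzig–Wolfe methods for approximate packing. Maass and Turán [12] prove a quadratic bound for learning a halfspace, where the oracle returns a counterexample of its own choosing rather than an optimal point. Dadush, Végh and Zambelli [4] give quadratic upper bounds for exact linear programming with an oracle. They also show that, for unrestricted real data, no deterministic bound depends on the dimension alone.

The zero-one case is difficult because every point of $X$ is a vertex, and a call may fix variables or perturb costs in order to expose it. Our main tool is an encoding under which an arbitrary call is of little more use than a choice of multipliers.

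Section 2 gives examples of the model and the upper bounds. Section 3 constructs a hard dual problem on integer vectors, and section 4 encodes it in zero-one variables. The lower bounds are proved in section 5, and section 6 treats three variants.

## 2. Examples of the Model

### 2.1 Solution of the Dual Problem (Fisher and Shapiro [5])

The call $p=-(c+uA)$ returns an $x$ which gives both $L(u)$ and the subgradient $Ax-b$. For the traveling salesman dual of Held and Karp [8], a call is a minimum 1-tree computation.

**Lemma 2.1.** Suppose $|c_j|\le C$ and $|a_{ij}|\le\Delta$, where $C,\Delta\ge1$, and suppose $w(b)$ is finite. Then $w(b)$ can be computed with $O(m\log C+m^2\log(2mn\Delta))$ calls.

Proof: The dual is the linear program $\max\{w: w\le cx+u(Ax-b),\ x\in X\}$, and the entries of $Ax-b$ are at most $2n\Delta$ in absolute value. Put $D=(m+1)!\,(2n\Delta)^m$. By Cramer's rule, $w(b)$ has denominator at most $D$, and some optimal $u$ satisfies $\|u\|_\infty\le nCD$.

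The center of gravity method [13], or Vaidya's method [15], maximizes a concave function on a box to within a fraction $\varepsilon$ of its range using $O(m\log(m/\varepsilon))$ evaluations. An absolute error below $1/(2D^2)$ determines $w(b)$. ∎

### 2.2 Branch and Bound (Fisher and Shapiro [5])

Suppose a subproblem is defined by fixing some variables. Add sufficiently large multiples of the corresponding unit vectors to $p$. One call then evaluates the Lagrangean of the subproblem or shows that the subproblem is empty. A lower bound on calls therefore applies to the total over a whole search tree.

### 2.3 Separation (Grötschel, Lovász and Schrijver [6])

Jiang [9] proves the following. Suppose the minimizers of a convex function form a polytope in $[-1,1]^n$, and the coordinates of each vertex have a common denominator at most $2^\phi$. If arithmetic is not counted, a minimizer can be found with $O(n(\phi+\log n))$ calls to a separation oracle for the function.

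A point $y$ lies outside $[X]$ exactly when $\max_{x\in X}p(x-y)$ has a negative minimum over $p\in[-1,1]^n$. The vertices of the set of minimizers solve systems with coefficients $0,\pm1$, so $\phi=O(n\log n)$. Hence $O(n^2\log n)$ calls decide whether $y\in[X]$.

## 3. Properties of a Layered Dual Problem

The hard problem consists of layers which must be discovered in order. This device is familiar from [13] and from lower bounds for submodular minimization (Chakrabarty, Graur, Jiang and Sidford [3]).

Let $\nu$ be a large integer, and let $m,K$ be positive integers not exceeding $\nu/2$. Put

$$B=\nu^4,\qquad T_k=2(K+1-k),\qquad M_k=(K-k)(T_1B+1).$$

A *profile* is a vector $a=(t,d)\in Z^m\times Z^K$. The hidden data are vectors $\beta_1,\dots,\beta_K\in\{1,\dots,B\}^m$ and a bit $\chi$. For $k\le K$, the layer $\Sigma_k$ consists of all profiles satisfying

$$\begin{aligned}
&t=\pm T_ke_i\ \text{ for some } i,\\
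&d_j=\beta_jt\quad(j<k),\qquad d_k=\beta_kt+1,\\
&(d_{k+1},\dots,d_K)=\pm M_k\times\text{a unit vector},
\end{aligned}\tag{3.1}$$

where the last condition is void for $k=K$. The final layer $\Sigma_{K+1}$ consists of the single profile $(0,\chi e_K)$.

The layers contain fewer than $\nu^3$ profiles in all. Each of them satisfies $\|a\|_1\le\nu^7$ and $|d_j-\beta_jt|\le\nu^7$ for all $j$. With $W=\nu^7+1$, define

$$f(a)=\sum_{j=1}^K W^{K-j}d_j,\qquad u^*=\sum_{j=1}^K W^{K-j}\beta_j .$$

**Lemma 3.1.** The function $f(a)-u^*t$ is at least 1 on $\Sigma_1,\dots,\Sigma_K$, and it equals $\chi$ on $\Sigma_{K+1}$.

Proof: The function equals $\sum_jW^{K-j}(d_j-\beta_jt)$. On $\Sigma_k$ with $k\le K$, this is at least $W^{K-k}-\nu^7\sum_{j>k}W^{K-j}=1$. The last assertion is immediate. ∎

Now consider a linear function $\pi a=\pi^0t+\sum_j\pi_jd_j$ of the profile. We call $\pi$ *critical at layer $k$* if

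$$2\Big\|\pi^0+\sum_{j\le k}\pi_j\beta_j\Big\|_\infty+\pi_k<0.\tag{3.2}$$

**Lemma 3.2.** Let $k\le K$.

(i) Given $\pi$ and $\beta_1,\dots,\beta_{k-1}$, at most one value of $\beta_k$ makes $\pi$ critical at layer $k$.

(ii) If $\pi$ is not critical at layer $k$, some $a'\in\Sigma_k$ satisfies $\pi a'\ge\pi a$ for every $a$ in every later layer.

Proof: Inequality (3.2) forces $\pi_k<0$. After division by $|\pi_k|$, it confines $\beta_k$ to an open cube of side one. This proves (i).

For (ii), let $N$ denote the norm in (3.2). Let $\bar\pi=\max_{j>k}|\pi_j|$, with $\bar\pi=0$ if $k=K$. By (3.1), the maximum of $\pi a$ over $\Sigma_k$ is

$$T_kN+\pi_k+M_k\bar\pi.\tag{3.3}$$

If $k=K$ and $\chi=1$, the only later profile has value $\pi_K$, which is at most (3.3). In all other cases, every later profile satisfies

$$\|t\|_1\le T_k-2,\qquad d_j=\beta_jt\ \ (j\le k),\qquad \sum_{j>k}|d_j|\le M_k.$$

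Its value is therefore at most $(T_k-2)N+M_k\bar\pi$. Since $2N+\pi_k\ge0$, this is at most (3.3). ∎

## 4. Zero-One Encoding of the Layered Problem

We represent each profile by a probability distribution on zero-one vectors. Throughout, $\lambda=\lceil\log_2\nu\rceil$, and $\nu$ is divisible by 4 and sufficiently large. All implied constants are absolute.

**Theorem 4.1.** There is a constant $\kappa_1>0$ such that, for every $r\le\kappa_1\nu/\lambda^2$, the following objects exist:

- a dimension $n_0=\Theta(\nu\lambda^2)$ and a positive integer $Q=\nu^{O(1)}$;
- an affine map $\Phi:R^{n_0}\to R^r$ such that $Q\Phi$ has integer coefficients of size $\nu^{O(1)}$;
- for each $a\in Z^r$ with $\|a\|_1\le\nu^7$, a distribution $D_a$ on $\{x\in\{0,1\}^{n_0}:\Phi(x)=a\}$.

They have the following property. For every $p\in R^{n_0}$ there is a vector $\pi=\pi(p)\in R^r$ such that, whenever $\pi a'\ge\pi a$,

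$$D_a[px\ge\tau]\le15\nu\,D_{a'}[px\ge\tau]+e^{-\kappa_1\nu/\lambda^5}\qquad\text{for all }\tau.\tag{4.1}$$

Thus, except for very small probabilities, a linear function of the bits compares the distributions as some linear function of the profile does.

The encoding has two stages. A profile is first spread over $\nu$ integers, and each integer is then written redundantly in a block of bits. The parameters are

$$h=\lfloor\nu/(16\lambda)\rfloor,\qquad P=\lceil2e\nu/h\rceil,\qquad Q=\operatorname{lcm}(1,\dots,P),$$

$$\sigma=64Q\nu^8,\qquad V=\sigma\nu^2,\qquad s=2\lambda,$$

and $H=2^\ell$ is the least power of two which is at least $8sV\nu^2$. Since $P=O(\lambda)$ and $Q\le4^P$, the numbers $Q,\sigma,V,H$ are all $\nu^{O(1)}$, and $\ell=\Theta(\lambda)$. We take $n_0=\nu s\ell$.

### 4.1 Spreading a Profile

Aggarwal and Regev [1] showed that random integer matrices admit short preimages of unit vectors. We need a similar property for every large set of columns at once. The proof is a Fourier argument of the kind used by Kuperberg, Lovett and Peled [11].

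**Lemma 4.1.** Suppose $2^h>(128rPQ\nu)^r$, as is the case for $r\le\kappa_1\nu/\lambda^2$ with $\kappa_1$ small. There is a matrix $G\in\{1,\dots,P\}^{r\times\nu}$ with the following property. For every set $S$ of at least $2h$ columns and every $i$, some integer vector $z^i$ supported on $S$ satisfies

$$Gz^i=Qe_i,\qquad\|z^i\|_\infty\le32Q.$$

Proof: In this proof, $\|\cdot\|$ denotes distance to the nearest integer and $g_j$ denotes column $j$ of $G$. Call $\varphi\in(R/Z)^r$ *bad* if $\|Q\varphi_i\|>1/4$ for some $i$. We first find $G$ such that

$$\text{each bad }\varphi\text{ has fewer than } h\text{ columns with }\|\varphi g_j\|\le1/(32Q).\tag{4.2}$$

Choose the entries of $G$ independently and uniformly. Round a bad $\varphi$ to the nearest point $\varphi'$ of the grid with spacing $1/(64QrP)$. Then $\|Q\varphi'_i\|>1/8$ for some $i$, and every column counted in (4.2) satisfies $\|\varphi'g_j\|\le1/(16Q)$.

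Every positive integer $q\le P$ divides $Q$, so $\|q\varphi'_i\|>1/(8Q)$. Consequently, once the other entries of $g_j$ are fixed, at most one value of its $i$th entry gives $\|\varphi'g_j\|\le1/(16Q)$. The probability that (4.2) fails is therefore at most

$$(64QrP)^r\binom{\nu}{h}P^{-h}\le(64QrP)^r2^{-h}<1.$$

Fix a matrix satisfying (4.2), and put $J=32Q$. Let $z',z''$ be independent and uniform on $\{0,\dots,J-1\}^S$. Then

$$\Pr[G(z'-z'')=Qe_i]=\int\cos(2\pi Q\varphi_i)\prod_{j\in S}F(\varphi g_j)\,d\varphi,\qquad F(x)=\Big(\frac{\sin\pi Jx}{J\sin\pi x}\Big)^2.$$

We have $0\le F\le1$ and $F(x)\le(2J\|x\|)^{-2}$. At a point which is not bad, the integrand is nonnegative. At a bad point, at least $h$ factors are at most $1/4$, so the integrand is at least $-4^{-h}$.

On the cube $\max_l|\varphi_l|\le1/(8rPJ\nu)$, the inequality $F(x)\ge1-(\pi Jx)^2/3$ shows that the integrand is at least $1/4$. The integral is therefore at least

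$$\tfrac14(128rPQ\nu)^{-r}-4^{-h}>0.$$

Hence some difference $z'-z''$ is the required vector. ∎

### 4.2 Encoding One Integer

A *block* consists of $s$ binary numbers

$$y_l=\sum_{i=0}^{\ell-1}2^ix_{li},\qquad l=1,\dots,s.$$

Its *value* is $\sum_ly_l-s(H-1)/2$. For an integer $\xi$ with $|\xi|\le V$, let $E_\xi$ be the uniform distribution on blocks of value $\xi$. This is a form of additive secret sharing.

Two kinds of *move*, each involving indices $l\ne l'$, preserve the value:

- a swap interchanges the patterns $(1,0)$ and $(0,1)$ on $(x_{li},x_{l'i})$;
- a carry interchanges the patterns $(1,1,0)$ and $(0,0,1)$ on $(x_{li},x_{l'i},x_{l,i+1})$.

**Lemma 4.2.** Let $|\xi|,|\xi'|\le V$.

(i) The marginal distributions of any $s-2$ of the numbers $y_l$ under $E_\xi$ and $E_{\xi'}$ are within $\ell_1$ distance $\nu^{-2}$.

(ii) Each pattern of each move has probability at least $1/20$ under $E_\xi$.

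Proof: Let $N_s(\xi)$ count the blocks of value $\xi$. As a convolution of uniform sequences, $N_s$ is symmetric and log-concave. In particular, $N_s(0)\ge H^{s-1}/s$.

Once $s-2$ numbers are fixed, the number of ways to choose the other two changes by at most one when $\xi$ changes by one. The unnormalized marginals therefore differ by at most $H^{s-2}|\xi-\xi'|$ in $\ell_1$ norm. Comparison with $\xi'=0$ gives $N_s(\xi)\ge H^{s-1}/(2s)$. After normalization, the distance is at most $4s|\xi-\xi'|/H\le\nu^{-2}$. This proves (i).

Under $E_0$, the probability of a pair $(y_l,y_{l'})$ is proportional to $N_{s-2}(H-1-y_l-y_{l'})$. We claim that $N_{s-2}(H)\ge N_{s-2}(0)/2$. Otherwise, log-concavity gives $N_{s-2}(x+H)\le N_{s-2}(x)/2$ for all $x\ge0$. The corresponding distribution would then have variance at most

$$2H^2\sum_{j\ge0}(j+1)^22^{-j}=24H^2.$$

Its variance is $(s-2)(H^2-1)/12$, which is a contradiction for large $\nu$.

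It follows that each pair has probability at least $1/(2H^2)$. Each pattern therefore has probability at least $1/16$ under $E_0$, and (i) gives (ii). ∎

For a linear function $\psi=\sum p_{li}x_{li}$ on a block, let $\omega$ be the largest absolute change in $\psi$ produced by a move. Put $\Lambda=3s\ell=O(\lambda^2)$.

**Lemma 4.3.** We can write

$$\psi=\text{constant}+\gamma\cdot\text{value}+Y,$$

where $\gamma$ is real and $Y$ is a linear function with $|Y|\le\Lambda\omega$. Moreover, if $|\theta|\Lambda\omega\le1$ and $|\xi|,|\xi'|\le V$, then

$$E_\xi[e^{\theta Y}]\le(1+10\nu^{-2})\,E_{\xi'}[e^{\theta Y}].\tag{4.3}$$

Proof: Swaps give $|p_{li}-p_{l'i}|\le\omega$. Combined with carries, they give $|p_{1,i+1}-2p_{1i}|\le2\omega$. Put $\gamma=p_{1,\ell-1}/2^{\ell-1}$. Downward induction on $i$ yields $|p_{1i}-\gamma2^i|\le2\omega$, and hence $|p_{li}-\gamma2^i|\le3\omega$. We take $Y=\sum(p_{li}-\gamma2^i)x_{li}$.

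For $q\le s-2$, each monomial of $Y^q$ involves at most $s-2$ of the numbers $y_l$. The absolute coefficients of these monomials sum to at most $(\Lambda\omega)^q$. By Lemma 4.2(i), the two expectations of $(\theta Y)^q$ differ by at most $\nu^{-2}$.

Summing the exponential series, we find that the two expectations in (4.3) differ by at most $e\nu^{-2}+4/(s-1)!$. Each is at least $1/e$, and (4.3) follows. ∎

### 4.3 Comparing Two Profiles

For $x\in\{0,1\}^{n_0}$, let $\xi(x)\in Z^\nu$ list the values of its $\nu$ blocks, and define

$$\Phi(x)=G\xi(x)/Q.$$

Given a vector $\xi$ with $\|\xi\|_\infty\le V$, let $\Pr_\xi$ denote probability when the blocks are drawn independently from $E_{\xi_1},\dots,E_{\xi_\nu}$.

Fix $p$, and apply Lemma 4.3 in every block. This gives numbers $\gamma_j,\omega_j$ and functions $Y_j$ such that

$$px=p_0+\gamma\xi(x)+Y,\qquad Y=\sum_jY_j.$$

The next lemma finds many blocks whose values can be changed with little effect on the upper tail of $Y$. Its second case uses exponential tilting, as in Bahadur and Ranga Rao [2].

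**Lemma 4.4.** There is a set $S$ of at least $2h$ blocks, depending only on $p$, with the following property. If $\xi,\xi'\in[-V,V]^\nu$ are integer vectors which agree outside $S$, then for all $y$,

$$\Pr{}_\xi[Y\ge y]\le\nu\Pr{}_{\xi'}[Y\ge y]+e^{-\Omega(\nu/\lambda^5)}.\tag{4.4}$$

Proof: Number the blocks so that $\omega_1\ge\dots\ge\omega_\nu$, and put $\bar\omega=\omega_{\nu/2}$. There are two cases.

*Case one: at least $\nu/4$ indices $j>\nu/2$ satisfy $\omega_j\le\bar\omega/(2\Lambda\nu)$.*

Let $S$ consist of these indices. Then $|\sum_{j\in S}Y_j|\le\bar\omega/2$. The sum $Y^\circ$ over the other blocks has the same distribution under $\xi$ and $\xi'$.

For each $j\le\nu/2$, choose a move which raises $Y_j$ by $\omega_j\ge\bar\omega$. By Lemma 4.2(ii), at least one of these moves is available except with probability $(19/20)^{\nu/2}$. Apply the first available move. This map preserves the probability of each point and is at most $\nu$-to-one. Hence

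$$\Pr[Y^\circ\ge y-\bar\omega/2]\le\nu\Pr[Y^\circ\ge y+\bar\omega/2]+(19/20)^{\nu/2},$$

which implies (4.4).

*Case two: more than $\nu/4$ indices satisfy $\bar\omega/(2\Lambda\nu)<\omega_j\le\bar\omega$.*

These numbers $\omega_j$ lie in at most $2\lambda$ intervals of the form $(\omega/2,\omega]$. Let $S$ correspond to the most populated interval, so that $|S|\ge\nu/(8\lambda)\ge2h$. After scaling $p$, we may assume $1/2<\omega_j\le1$ on $S$.

Condition on the blocks outside $S$. It suffices to compare the sums $U$ and $U'$ of the $Y_j$ over $S$, taken under $\xi$ and $\xi'$ respectively. Put $\Psi(\theta)=\ln E[e^{\theta U'}]$. By (4.3) and Markov's inequality,

$$\Pr[U\ge y]\le2e^{\Psi(\theta)-\theta y}\qquad(0\le\theta\le1/\Lambda).\tag{4.5}$$

For such $\theta$, tilt the distribution under $\xi'$ by the factor $e^{\theta U'}$. The blocks remain independent. Each configuration of a block retains at least $e^{-2}$ times its former probability.

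Pair the configurations of block $j$ by a move which changes $Y_j$ by $\omega_j$. Lemma 4.2(ii) then shows that the tilted variance of $Y_j$ is at least $(e^{-2}/20)\,\omega_j^2/2>1/1200$. Thus the tilted sum has mean $\Psi'(\theta)$, and its variance $\varsigma^2=\Psi''(\theta)$ satisfies

$$|S|/1200\le\varsigma^2\le\nu\Lambda^2.$$

In particular, $\varsigma\ge20\Lambda$.

Each summand lies within $2\Lambda$ of its mean. By the Berry–Esseen inequality, whose constant is less than one [14], the distribution function of the standardized sum is within $2\Lambda/\varsigma$ of the normal distribution function. The normal density exceeds $0.24$ on $[0,1]$. So the interval $(\Psi'(\theta),\Psi'(\theta)+20\Lambda]$ has tilted probability at least

$$(4.8-4)\Lambda/\varsigma\ge0.8/\sqrt\nu.$$

Removing the tilt gives

$$\Pr[U'\ge\Psi'(\theta)]\ge0.8\,\nu^{-1/2}\,e^{\Psi(\theta)-\theta\Psi'(\theta)-20}.\tag{4.6}$$

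If $y=\Psi'(\theta)$ for some $\theta\in[0,1/\Lambda]$, then (4.5) and (4.6) give $\Pr[U\ge y]\le\nu\Pr[U'\ge y]$. If $y<\Psi'(0)$, the same conclusion follows from (4.6) with $\theta=0$. Finally, if $y>\Psi'(1/\Lambda)$, then (4.5) gives

$$\Pr[U\ge y]\le2\exp\Big(-\int_0^{1/\Lambda}\theta\,\Psi''(\theta)\,d\theta\Big)\le2e^{-|S|/(2400\Lambda^2)}=e^{-\Omega(\nu/\lambda^5)}.$$

This proves the lemma. ∎

Proof of Theorem 4.1: Let $\mu_a$ be the distribution on $\{\xi\in Z^\nu:G\xi=Qa\}$ with weights proportional to $e^{-\|\xi\|_1/\sigma}$.

By Lemma 4.1, this set contains a vector of $\ell_1$ norm at most $\sigma$, so the weights sum to at least $1/e$. Hence

$$\mu_a[\|\xi\|_\infty>V/2]\le e\cdot e^{-V/(4\sigma)}\sum_{\xi\in Z^\nu}e^{-\|\xi\|_1/(2\sigma)}\le e^{1-\nu^2/4}(5\sigma)^\nu\le e^{-\nu}.\tag{4.7}$$

Let $\tilde\mu_a$ be $\mu_a$ conditioned on $\|\xi\|_\infty\le V$. To sample from $D_a$, draw $\xi$ from $\tilde\mu_a$ and then draw the blocks independently from the $E_{\xi_j}$.

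Given $p$, take $S$ from Lemma 4.4 and $z^1,\dots,z^r$ from Lemma 4.1. Define the $i$th component of $\pi(p)$ to be $\gamma z^i$.

Suppose $\pi a'\ge\pi a$, and put $z=\sum_i(a'_i-a_i)z^i$. Then $z$ is supported on $S$, and

$$Gz=Q(a'-a),\qquad\|z\|_1\le\sigma,\qquad\gamma z\ge0.$$

Translation by $z$ is a bijection from the support of $\mu_a$ to that of $\mu_{a'}$. It changes each weight, and therefore the total weight, by a factor of at most $e$. Consequently,

$$\tilde\mu_a(\xi)\le2e^2\,\tilde\mu_{a'}(\xi+z)\le15\,\tilde\mu_{a'}(\xi+z)\qquad\text{if }\|\xi\|_\infty\le V/2.$$

For such $\xi$, Lemma 4.4 and $\gamma z\ge0$ give

$$\Pr{}_\xi[px\ge\tau]\le\nu\Pr{}_{\xi+z}[px\ge\tau]+e^{-\Omega(\nu/\lambda^5)}.$$

Sum over these $\xi$, and use (4.7) for the remaining ones. For sufficiently small $\kappa_1$, the result is (4.1). ∎

## 5. Lower Bounds for Dual and Separation Problems

**Theorem 5.1.** There are constants $\kappa,C_0>0$ such that the following holds for all large $n$. Let

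$$1\le m\le\kappa n/\log^4n,\qquad1\le K\le\kappa n/\log^8n.$$

There are integer data $c,A,b$ with $m$ constraints, satisfying $|a_{ij}|\le n^{C_0}$ and $|c_j|\le n^{C_0K}$, and a distribution on sets $X\subseteq\{0,1\}^n$, such that:

(i) problem (1.1) is always feasible and $v(b)=w(b)$;

(ii) any randomized algorithm making at most $mK/4$ calls outputs this value with probability at most $1/2+o(1)$.

For $K\ge m$, this is within a factor $O(\log n)$ of Lemma 2.1. Taking $K$ as large as permitted gives $\Omega(mn/\log^8n)$ calls with $|c_j|\le2^n$. Adding zero rows gives $\Omega(mn/\log^{12}n)$ for every $m\le n$.

**Theorem 5.2.** For all large $n$ there is a point $y\in[0,1]^n$ with the following property. Any randomized algorithm which decides whether $y\in[X]$, with probability at least $2/3$ for every nonempty $X\subseteq\{0,1\}^n$, makes $\Omega(n^2/\log^{12}n)$ calls in the worst case.

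Both theorems use the same construction. Choose $\nu=\Theta(n/\log^2n)$ with $n_0\le n$, and set the unused variables to zero. For small $\kappa$, Theorem 4.1 applies with $r=m+K$, and

$$\nu^{12K+8}\,e^{-\kappa_1\nu/\lambda^5}\le1.\tag{5.1}$$

Write $\Phi(x)=(t(x),d(x))$. Define the data, and a known constant $c_0$, by

$$Ax-b=Q\,t(x),\qquad cx+c_0=Q\,f(\Phi(x)).$$

These data have the stated sizes and do not depend on the hidden quantities.

Choose $\beta_1,\dots,\beta_K$ and $\chi$ independently and uniformly. For each $k\le K+1$ and each $a\in\Sigma_k$, draw

$$N_k=\nu^{12(K+2-k)}$$

independent points from $D_a$. Let $X_k$ be the set of points drawn for layer $k$, and let $X=X_1\cup\dots\cup X_{K+1}$.

The points of $X_{K+1}$ are feasible and cost $Q\chi-c_0$. Lemma 3.1 gives $L(-u^*)=Q\chi-c_0$. Therefore

$$v(b)=w(b)=Q\chi-c_0,\tag{5.2}$$

and it remains to show that an algorithm cannot find $\chi$.

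Call the sample for $a\in\Sigma_k$ a *net* if it meets every halfspace of $D_a$-probability at least $2\nu^3/N_k$ (cf. Haussler and Welzl [7]). Halfspaces cut out at most $2^{n^2+1}\le2^{\nu^3}$ subsets of $\{0,1\}^n$. A given one of that probability is missed with probability at most $e^{-2\nu^3}$. Thus all the samples are nets with probability $1-o(1)$.

We may fix the algorithm's random choices. We may also perturb each $p$ so that it takes distinct values on $\{0,1\}^n$ and induces the same lexicographically refined order. Now run the algorithm against the following simulation, which keeps a layer index $k$, initially 1.

STEP 1: Receive $p$ and form $\pi(p)$.

STEP 2: While $k\le K$ and $\pi(p)$ is critical at layer $k$, increase $k$ by one. If $k$ reaches $K+1$, halt the simulation.

STEP 3: Return the maximizer of $px$ over $X_1\cup\dots\cup X_k$. We say that this call is *answered at layer $k$*.

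The simulation does not depend on $\chi$.

**Lemma 5.1.** If the algorithm makes at most $\nu^3$ calls, then with probability $1-o(1)$ every simulated answer is the true answer for $X$.

Proof: Fix a position in the sequence of calls and a layer $k$. Condition on all the hidden data and on the samples of layers $1,\dots,k$. These determine whether the call in that position is answered at layer $k$. If it is, they also determine its vector $p$ and the value $\tau$ of its answer. The later samples are still independent draws from their distributions.

Suppose the call is answered at layer $k$ and the samples of that layer are nets. Since $\pi(p)$ is not critical there, Lemma 3.2(ii) supplies $a'\in\Sigma_k$ with $\pi(p)a'\ge\pi(p)a$ for all later $a$. The halfspace $px>\tau$ misses the sample for $a'$, so

$$D_{a'}[px>\tau]<2\nu^3/N_k.$$

There are at most $\nu^3N_{k+1}$ later points. By (4.1) and (5.1), the probability that one of them satisfies $px>\tau$ is at most

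$$\nu^3N_{k+1}\Big(\frac{30\nu^4}{N_k}+e^{-\kappa_1\nu/\lambda^5}\Big)\le31\nu^{-5}.$$

Each call is answered at no more than one layer. Summing over the calls, and adding the probability that some sample is not a net, proves the lemma. ∎

**Lemma 5.2.** With probability at least $1-2/\nu$, the simulation does not leave any layer before answering $\lceil m/4\rceil$ calls there.

Proof: Fix $k$. Generate the samples of layer $k$ from a table, prepared in advance, with an entry for every pair $(i,\beta)\in\{1,\dots,m\}\times\{1,\dots,B\}$. The entry holds the samples which would be used for the profiles with $t=\pm T_ke_i$ if the $i$th component of $\beta_k$ were $\beta$.

Condition on this table, on $\beta_1,\dots,\beta_{k-1}$ and on the earlier samples. The vector $\beta_k$ remains uniform. The run is determined up to and including the first vector tested at layer $k$.

An answer at layer $k$ is either the best point of the earlier layers or the best point of one table entry. Given the call, it therefore has at most $mB+1\le B^2$ possibilities. After $q$ such answers, there are at most $B^{2q}$ possibilities for the next call. By Lemma 3.2(i), each is critical for at most one of the $B^m$ values of $\beta_k$.

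The probability of leaving layer $k$ too early is thus at most

$$\sum_{0\le q<\lceil m/4\rceil}B^{2q-m}\le2B^{-m/2}\le2\nu^{-2}.$$

Sum over $k$. ∎

Proof of Theorem 5.1: Part (i) is (5.2). Suppose the algorithm makes at most $mK/4$ calls. By Lemma 5.2, the simulation halts in step 2 with probability $o(1)$. By Lemma 5.1, the true and simulated runs then coincide with probability $1-o(1)$. The simulated output is independent of $\chi$, so (5.2) gives part (ii). ∎

Proof of Theorem 5.2: Take $m$ and $K$ as large as Theorem 5.1 permits. Let $y$ be a centerpoint of $D_0$, so that every closed halfspace containing $y$ has $D_0$-probability at least $1/(n+1)$. Such a point exists by Helly's theorem. It lies in the convex hull of the support of $D_0$, and hence $\Phi(y)=0$. It does not depend on the hidden data.

If $\chi=1$, Lemma 3.1 shows that the affine function $f(\Phi(x))-u^*t(x)$ is at least 1 on $X$. It vanishes at $y$, so $y\notin[X]$.

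If $\chi=0$, then $X_{K+1}$ is a sample from $D_0$, and it is a net with probability $1-o(1)$. Since $2\nu^3/N_{K+1}<1/(n+1)$, it then meets every closed halfspace containing $y$. Hence $y\in[X]$.

A membership test therefore determines $\chi$ with probability at least $2/3-o(1)$. As above, this requires more than $mK/4=\Omega(n^2/\log^{12}n)$ calls. ∎

## 6. Variants of the Lower Bound

*Small data.* Take $m=K$ and $c=0$, and use all $2K$ equations $Q\Phi(x)=0$ as side constraints. Their coefficients are polynomial in $n$. By Lemma 3.1, the dual value is $0$ if $\chi=0$ and $+\infty$ if $\chi=1$. Thus, for $K\le\kappa n/\log^8n$, deciding whether the dual is bounded requires $\Omega(K^2)$ calls.

*Parallel calls.* Suppose an algorithm makes at most $n^{5/2}$ calls in all, in at most $K$ rounds. The calls of a round may depend only on the answers of earlier rounds.

If the simulation has not reached layer $k$ before round $k$, the calls of that round are independent of $\beta_k$. By Lemma 3.2(i), each is critical at layer $k$ with probability at most $B^{-m}\le\nu^{-4}$. By induction, with probability $1-o(1)$, the layer index is at most $k$ after round $k$ for every $k\le K$. Lemma 5.1 still applies, so the algorithm cannot find $\chi$. Such algorithms therefore need $\Omega(n/\log^8n)$ rounds, even when $m=1$.

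*General finite sets.* Fisher and Shapiro allow an arbitrary finite set and an arbitrary objective. In that setting, let $X$ be the set of profiles of section 3, with objective $f$ and constraints $t=0$. Replace each $D_a$ by a point mass and take $\pi(p)=p$.

Lemma 3.2(ii) shows that the simulated answers are exact, and Lemma 5.2 is unchanged. More than $mK/4$ evaluations are therefore needed, although the subgradients are integer vectors with entries at most $2K$ in absolute value. With unrestricted costs, no bound on the number of evaluations can be polynomial in $m$ and the bit length of the subgradients.

All of these are worst-case bounds for algorithms which know $X$ only through calls. They do not exclude faster methods for a structured set such as the 1-trees. We have not tried to minimize the logarithmic factors, and their correct order remains open.
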